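# Below 4/3 for the 2-Edge Connected Subgraph Problem at Half-Integer Optima

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-edge connected subgraph problem ($2EC$) asks for a cheapest 2-edge connected spanning multi-subgraph of a complete graph with nonnegative edge costs. Alexander, Boyd and Elliott-Magwood computed the integrality gap of its linear programming relaxation for $n \le 10$ vertices, and for $n \le 14$ when the costs are optimized at a half-integer point of the subtour polytope. For such costs and arbitrary $n$, the best upper bound has been the $\frac43$ proved by Carr and Ravi in 1998.

We show that $\frac43$ is not tight. For every $n$, and all costs optimized at a half-integer point of the subtour polytope, the gap is at most $\frac43-10^{-8}$. The proof constructs, in every 4-regular 4-edge connected multigraph, a random 2-edge connected spanning subgraph that meets each minimum cut in at most $\frac83-2\cdot10^{-8}$ edges on average.

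## 1 Introduction

Let $K_n=(V,E)$ be the complete graph with edge costs $c\ge 0$. The problem $2EC$ is to find a 2-edge connected spanning multi-subgraph of least cost. Writing $\delta(S)$ for the set of edges with exactly one end in $S$, its relaxation $2EC^{LP}$ is

$$\text{minimize } cx\quad\text{subject to}\quad x(\delta(S))\ge 2\ \text{ for all } \emptyset\ne S\subsetneq V,\qquad x\ge 0. \tag{1}$$

The *integrality gap* $\alpha 2EC$ is the supremum of $opt(2EC)/opt(2EC^{LP})$. Adding the degree constraints

$$x(\delta(v))=2\quad\text{for all } v\in V \tag{2}$$

gives the subtour relaxation $SEP$ of the Travelling Salesman Problem (TSP). In studying $\alpha 2EC$ one may assume that the costs are metric, and then the two relaxations have the same value [5].

Carr and Ravi [4] conjectured that $\alpha2EC=\frac43$. Alexander, Boyd and Elliott-Magwood [1] found the exact gap for $n\le10$. For $11\le n\le 14$ they showed that it is $\frac76$ over the costs optimized at a half-integer extreme point of $SEP$. They also gave examples with ratio tending to $\frac65$, and proposed the following.

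**Conjecture 1 ([1])** $\alpha 2EC=\frac65$.

In general, the bound $\frac32$ of Wolsey [12] has been lowered only slightly, to about $\frac32-10^{-34}$ [10, 6]. The half-integer case has received particular attention, since it contains the worst examples known for both $2EC$ and the TSP. Here Carr and Ravi [4] proved the bound $\frac43$, and Boyd et al. [2] gave a shorter proof and an efficient algorithm. Smaller bounds are known for half-integer points of special shape: $\frac65$ when the edges of value $\frac12$ form disjoint triangles [3], and $\frac97$ when they form disjoint 4-cycles [7]. To our knowledge, no bound below $\frac43$ was known for the whole class. We prove one.

**Theorem 2** *Let $\varepsilon=10^{-8}$. If $2EC^{LP}$ has a half-integer optimal solution satisfying (2), then*
$$opt(2EC)\le\left(\tfrac43-\varepsilon\right)opt(2EC^{LP}).$$
*In particular, this holds for all metric costs for which $SEP$ has a half-integer optimal solution.*

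The standard examples with ratio tending to $\frac43$ for the TSP have half-integer optima. So on this class, the gap for $2EC$ is strictly smaller than the gap for the TSP.

Several ingredients come from earlier work. The induction by splitting off, with one edge excluded from the solution, is due to Carr and Ravi [4] (see also [2]). Random choices along a hierarchy of minimum cuts were used for the half-integer TSP by Karlin, Klein and Oveis Gharan [9]. Our Lemma 6 follows the top-down method of Jin, Klein and Williamson [8]. Charging cost to cuts through the dual was used by Klein and Taziki [11]. What is new is a way to save a fixed amount on every minimum cut, including in the presence of the cuts created during the induction.

In Section 2 we reduce Theorem 2 to a statement about minimum cuts. We describe the random subgraph in Section 3 and analyse it in Section 4.

## 2 Reformulating the Problem in Terms of Minimum Cuts

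Graphs may have parallel edges. Call a loopless graph on at least two vertices *admissible* if it is 4-regular and 4-edge connected. All its cuts are even. A vertex set $S$ is *tight* if $|\delta(S)|=4$.

**Theorem 3** *Every admissible graph has a random 2-edge connected spanning subgraph $F$ such that $\mathbf E\,|F\cap\delta(T)|\le \frac83-2\varepsilon$ for every tight set $T$.*

**Proof of Theorem 2** Let $x$ be the given solution. Taking $2x_e$ copies of each edge $e$ gives an admissible graph. Let $y\ge0$ be an optimal dual solution for (1). By complementary slackness, $y_T>0$ only for tight sets $T$, and $c_e=\sum_{T:e\in\delta(T)}y_T$ whenever $x_e>0$. Hence
$$\mathbf E\,c(F)=\sum_T y_T\,\mathbf E|F\cap\delta(T)|\le\left(\tfrac43-\varepsilon\right)\sum_T2y_T=\left(\tfrac43-\varepsilon\right)cx. \qquad\square$$

We need some facts about tight sets. A *split* of a tight set $S$ is a partition into two tight sets $A,B$. We then say that $A$ and $B$ are *attached*. Exactly two edges join them, and these form the *rung* of the split. A *pairing* of $\delta(S)$ is one of its three partitions into two pairs. A split gives a pairing, since each side meets two edges of $\delta(S)$.

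A tight set with no split is *prime*. Sets $X,Y$ *cross* if the four *corners* $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $V\setminus(X\cup Y)$ are nonempty.

**Lemma 4** *The following hold in an admissible graph.*

(a) *If tight sets $X,Y$ cross, then all corners are tight and $\delta(X)\cap\delta(Y)=\emptyset$.*

(b) *If $X\subsetneq S$ are tight, then $|\delta(X)\cap\delta(S)|\le2$, with equality exactly when $\{X,S\setminus X\}$ is a split.*

(c) *All splits of a tight set give the same pairing.*

(d) *No tight set crosses a prime set $L$. If $|L|\ge2$, the maximal tight proper subsets of $L$, called its parts, partition $L$. Each part meets at most one edge of $\delta(L)$, and any two parts are joined by at most one edge.*

**Proof** The sum $|\delta(X)|+|\delta(Y)|$ equals $|\delta(X\cap Y)|+|\delta(X\cup Y)|$ plus twice the number of edges between $X\setminus Y$ and $Y\setminus X$. Applying this to $X,Y$ and to $X,V\setminus Y$ gives (a). Part (b) follows from $|\delta(S\setminus X)|=8-2|\delta(X)\cap\delta(S)|$.

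If two splits gave different pairings, a side of one would cross a side of the other and have a boundary edge in common with it. This contradicts (a), proving (c).

By (a), a tight set crossing $L$ would split it. Two parts that intersect, or are joined by two edges, have a tight union. That union must be $L$, and again $L$ has a split. The remaining claim in (d) follows from (b). □

Let $L$ be prime with $|L|\ge2$, and let $P$ be a pair of edges of $\delta(L)$. Form $L^P$ from the subgraph induced by $L$ by adding two edges: $m$ joins the ends in $L$ of the edges of $P$, and $g$ joins the ends in $L$ of the other two edges of $\delta(L)$.

**Lemma 5** *The graph $L^P$ is admissible, and every tight proper subset of $L$ remains tight. The 4-edge cuts of $L^P$ containing $g$ are exactly the cuts $\delta(X)$ where $X\subsetneq L$ was already tight and contains an end of $g$.*

**Proof** Write a cut of $L^P$ as $\delta(X)$, where $X$ contains at most two of the four ends. If it contains at most one, its size is unchanged. If it contains two, its old size was at least 6 by Lemma 4(b). The size then drops by 2 if these are the two ends of $m$ or of $g$, and is otherwise unchanged. When it drops, the cut does not contain $g$. □

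For a tight $X\subsetneq L$, we identify the edge of $\delta(X)\cap\delta(L)$, if there is one, with the edge $m$ or $g$ that replaces it.

## 3 Constructing a Random 2-Edge Connected Subgraph

An *instance* is an admissible graph with a distinguished edge $g=uv$, the *ghost*, in which every other edge is labelled *free* or *fixed*. A *solution* is a 2-edge connected spanning subgraph that avoids $g$ and contains all fixed edges. Our procedure *decides* edges by keeping or deleting them. Whenever an edge is *selected* below, it is deleted if free and kept if fixed.

Put $\sigma=\frac13-\varepsilon$. Each free edge will be deleted with probability at least $\sigma$, slightly less than the $\frac13$ of [4]. The saving will come from situations in which a larger probability is possible.

### Cascades

A random pair $P\subset\delta(S)$, for $S$ tight, is *balanced* if:

- for each pairing, the probability that $P$ is one of its two pairs lies in $[0.3,0.4]$;
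- this probability is exactly $0.3$ for the pairing given by the splits of $S$, if $S$ has any;
- the distributions of $P$ and $\delta(S)\setminus P$ have total variation distance at most $0.01$.

Each of the six pairs then has probability in $[0.145,0.205]$, and each edge lies in $P$ with probability at least $0.495$.

Given a balanced pair $P$, the *cascade* on $S$ does nothing if $S$ is prime. Otherwise it takes a split $\{A,B\}$ by some deterministic rule. Let $\{e_1,e_2\}$ be the rung, and let $a_1,a_2$ and $b_1,b_2$ be the edges of $\delta(S)$ at $A$ and $B$. By Lemma 4(c), we can number them so that no split of $A$ pairs $a_1$ with $e_2$, and no split of $B$ pairs $b_1$ with $e_2$. Let $q$ be the probability that $P$ is $\{a_1,b_1\}$ or $\{a_2,b_2\}$.

- If $P=\{a_1,a_2\}$, keep both rung edges. Give $A$ the pair $P$ and $B$ the pair $\{e_1,e_2\}$. The case $P=\{b_1,b_2\}$ is symmetric.
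- If $P=\{a_i,b_j\}$, choose $k\in\{1,2\}$. When $i\ne j$, choose uniformly. When $i=j$, take $k=i$ with probability $\frac12-\frac1{20q}$. Keep $e_k$ and select the other rung edge. Give $A$ the pair $\{a_i,e_k\}$ and $B$ the pair $\{b_j,e_k\}$.

The cascade then continues on $A$ and on $B$. It ends with a partition of $S$ into prime sets, its *leaves*, each with a pair.

**Lemma 6** *Every pair in a cascade is balanced, and every rung edge is selected with probability in $[0.345,0.355]$.*

**Proof** For $A$, the pairing containing $\{a_1,a_2\}$ has probability $0.3$. The pairing containing $\{a_1,e_1\}$ has probability
$$\frac{0.7-q}{2}+q\left(\frac12-\frac1{20q}\right)=0.3,$$
so the third has probability $0.4$. The same holds for $B$. The rule commutes with complementing all pairs and exchanging the two values of $k$. Hence the total variation distance does not increase, and the selection probabilities of $e_1,e_2$ differ by at most $0.01$. Their sum is $0.7$. □

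### Ghost cuts

A *ghost cut* is a 4-edge cut containing $g$. By Lemma 4(a), the ghost cuts are $\delta(X_1),\dots,\delta(X_\ell)$ for a chain
$$\{u\}=X_1\subsetneq\dots\subsetneq X_\ell=V\setminus\{v\}.$$
An edge other than $g$ is *shared* if it lies in two ghost cuts, and hence in all those between them. Two ghost cuts share at most one such edge, so each ghost cut contains at most two shared edges.

The sets $X_{i+1}\setminus X_i$ are *gaps*. A gap is *closed* if its two cuts share an edge, and *open* otherwise. Closed gaps are tight. More generally, if $i<j$ and $\delta(X_i),\delta(X_j)$ share an edge, we call the tight set $X_j\setminus X_i$ an *interval*.

The open gaps divide the ghost cuts into *runs*. If $\delta(X_i),\dots,\delta(X_j)$ is a run, its *end sets* $X_i$ and $V\setminus X_j$ are prime, since a split of either would extend the run.

In each ghost cut, give the three edges other than $g$ weights $p$ with sum 1, as follows. A shared edge gets $\sigma$ if it is free and $0.33$ if it is fixed. If the cut has an unshared free edge, its unshared fixed edges also get $0.33$. The remaining edges divide the rest equally. All weights lie in $[0.33,0.34]$, free edges have weight at least $\sigma$, and

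$$p(e)\ge0.335\quad\text{if $e$ is free and unshared and its ghost cut contains a fixed edge.}\tag{3}$$

### The procedure

**Solving an instance.** Choose a run uniformly at random. Select exactly one edge from each of its cuts, with probabilities $p$, and keep their other edges apart from $g$.

The selections are coupled as follows. Let $B$ be a closed gap of the run, between the cuts $\{g,s,a_1,a_2\}$ and $\{g,s,b_1,b_2\}$. No split of $B$ pairs $a_1$ with $a_2$, because this would give a ghost cut between the two. Number the edges so that a split of $B$, if there is one, pairs $a_1$ with $b_1$. Put $w=1-p(s)$. Select $s$ with probability $p(s)$, and select $a_i$ and $b_j$ with probability
$$\frac{p(a_i)+p(b_j)-w}{2}+\begin{cases}0.15& i=j,\\ (w-0.3)/2& i\ne j.\end{cases}$$
The marginals are $p$, so these distributions combine into a Markov chain along the run.

If $s$ is selected, give $B$ the pair $\{a_1,a_2\}$ or $\{b_1,b_2\}$ with equal probability. Otherwise give it its two unselected edges. This pair is balanced: the pairings have probabilities $0.3$, $p(s)$ and $0.7-p(s)$, and the total variation distance is
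$$\max\{|p(a_1)-p(a_2)|,\ |p(b_1)-p(b_2)|\}\le0.01.$$

Perform the cascade on each closed gap of the run. The two end sets also count as leaves, each with its two unselected edges other than $g$ as its pair. Finally, fill every leaf.

**Filling a leaf $L$ with pair $P$.** If $|L|=1$, do nothing. Otherwise form $L^P$, with $m$ fixed and with the other new edge as ghost. The old edges retain their labels.

The two parts of $L$ containing the ends of the new ghost are the *tips*. An old edge joining the tips, if there is one, is the *link*. A tip is *sealed* if its edge of $\delta(L)$ has been kept, and that edge then counts as fixed. Contract each sealed tip to a vertex, obtaining an instance $I$.

Now make a *toss*, with three equally likely outcomes: one tip, the other tip, or neither. Suppose that it gives a sealed tip $Y$, that there is no link, and that the three old edges from $Y$ to $L\setminus Y$ are free. Then make a detour at $Y$. In every other case, solve $I$. Afterwards, open each sealed tip at which no detour was made.

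**Opening a sealed tip $Y$.** At most one edge of $\delta(Y)$ has been deleted. If none has, label all four fixed, draw a balanced pair, perform the cascade on $Y$ and fill its leaves. If $a$ has been deleted, solve the instance $Y^*$ obtained by contracting everything outside $Y$ to one vertex. Its ghost is $a$, and the other edges of $\delta(Y)$ are fixed.

**A detour at $Y$.** Delete one of the three free edges, $a$, chosen uniformly, and keep the other two, $b$ and $b'$. The set $L'$ of all other vertices of $I$ is prime, by Lemma 5 and the absence of a link. Independently solve two instances:

- $(L')^{\{b,b'\}}$, in which the new edge $m'$ replacing $b,b'$ is *free*, and the other new edge is the ghost;
- $Y^*$ with ghost $a$, in which the copies of $b,b'$ are *free*, and the fourth edge of $\delta(Y)$ is fixed.

Use these solutions inside $L'$ and $Y$. If the first omits $m'$ and the second omits $b$ or $b'$, then *remove* that edge $b$ or $b'$.

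**The start.** In the graph of Theorem 3, label all edges free and fix a vertex $r$. Draw a balanced pair for $V\setminus\{r\}$ in which complementary pairs are equally likely. Keep it and delete the other two edges at $r$. Perform the cascade on $V\setminus\{r\}$ and fill its leaves. Let $F$ be the result.

**Lemma 7** *The procedure returns a solution of every instance, and $F$ is 2-edge connected and spanning.*

**Proof** All recursive calls are on smaller graphs or sets, so we use induction. The ghost is never kept, and no fixed edge is deleted or removed.

Let $H$ be the graph of kept edges, with the unfinished sets contracted. We maintain that $H$ is 2-edge connected and that each assigned pair lies on a cycle. Call it an *expansion* to replace a vertex by a connected graph whose edges all lie on cycles of the result. An expansion preserves 2-edge connectivity. At the other vertices, it preserves both a pair lying on a cycle and the property of not being a cut-vertex.

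The unselected edges of a run, other than $g$, form two edge-disjoint paths between its end sets. These paths meet internally exactly at the gaps whose shared edge was selected. They thus form a chain of cycles containing all the pairs. The invariant also holds at the start. Each split in a cascade is an expansion that puts the two new pairs on cycles.

Consider filling $L$, and let $J$ be the solution of $I$. In a detour, $J$ arises from the first solution by inserting $Y$ with its edges $b,b'$, in place of $m'$ if that edge is present. Since $P$ lies on a cycle, replacing $L$ by $J-m$ is an expansion. Every component of $H-L$ has at least two edges to $L$, and at most one of them ends in any given tip. Also, a sealed tip has degree at most 3 in $J$, so it is not a cut-vertex of $J$. It is therefore not a cut-vertex of the new $H$.

The same conclusions hold if a detour at $Y$ removes an edge, say $b$. The first solution is then 2-edge connected without $m'$. The edge $b'$ joins $Y$ to it, at a vertex outside the other tip. Moreover, $b'$ lies on a cycle that leaves $L$ through the kept edge of $\delta(L)$ at $Y$ and returns through another edge of $\delta(L)$.

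Since a sealed tip $Y$ is not a cut-vertex, any two of its edges in $H$ lie on a cycle. So any pair may start a cascade. In a solution of $Y^*$, the contracted vertex has degree at most 3, so the subgraph inside $Y$ is connected. All edges of $\delta(Y)$ used by that solution are in $H$. Inserting it is therefore an expansion. □

## 4 Results

A *step* is the processing of a chosen run together with its cascades, the cascade at an opening or at the start, or the choice of $a$ in a detour. In a detour we regard $Y$ and $L'$ as the leaves. Each free edge is decided in one step. Given everything before that step, including the choice of run, it is deleted with probability at least $\sigma$. Apart from the edges at $r$, this probability is at most $0.355$.

Fix a tight set $T$ of the original graph. By taking complements, assume $r\notin T$. Call an original edge $e\in\delta(T)$ *pending* until it is decided, and let $q_e$ be its conditional probability of deletion in the step that decides it. Let $R$ count the edges that are pending when a detour begins and are removed at its end. Put
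$$\Gamma=R+\sum_{e\in\delta(T)}(q_e-\sigma).$$
All terms are nonnegative, and
$$\mathbf E|F\cap\delta(T)|\le4-4\sigma-\mathbf E\,\Gamma=\tfrac83+4\varepsilon-\mathbf E\,\Gamma. \tag{4}$$
It remains to prove $\mathbf E\,\Gamma\ge6\varepsilon$.

Let $\gamma=\frac1{600}$. We have $\Gamma\ge\gamma$ whenever a pending edge is decided as a rung edge in a cascade, or under the conditions of (3).

### Following a tight set

A *stage* is an instance, a sealed tip, or a set whose cascade is about to begin at an opening or at the start. Stages created by filling a leaf are considered before the toss. All expectations below are conditional on reaching the stage in question.

A tight set within a stage is *quiet* unless the stage is an instance and the set contains an end of its ghost. A quiet set $S$ in an instance is an interval or lies within one gap. Indeed, if it crosses some $X_i$, then $X_i\setminus S$ and $X_i\cup S$ define ghost cuts that differ by $S$.

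**Lemma 8** *In a step, a quiet set $S$ is either a union of leaves or a proper subset of a leaf. In the first case, the sides of every split of $S$ are also unions of leaves.*

**Proof** No leaf crosses $S$, and the union of $S$ with a leaf is never the whole vertex set. This gives the first claim. If one side of a split lay properly inside a leaf $L\subseteq S$, then so would the other side, and they would split $L$. □

In the first case we say that $S$ is *dissolved*. Its boundary edges and all its rungs are then decided.

In the second case, $S$ lies in one part of a leaf $L$. At most one edge incident with $S$ is decided, namely an edge $h\in\delta(S)\cap\delta(L)$. If $h$ is deleted, then $\delta(S)$ becomes a ghost cut, and we say that $S$ is *entered* through $h$. Otherwise $S$ is quiet at the next stage, which is an instance or a sealed tip.

Likewise, a quiet subset of a sealed tip $Y$ is entered if a deleted edge of $\delta(Y)$ lies in its boundary, and otherwise remains quiet. In both situations, a boundary edge that is kept is fixed from then on, unless it was kept in a detour.

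**Lemma 9** *Take $k$ consecutive runs of an instance. Any specified one of them is chosen, before any edge of these runs is decided, with probability at least $\frac1{3k}$. Until then the runs and the gaps between them are unchanged, except that an outermost one may grow outwards if another run lies beyond it.*

*Consequently, if a pending edge satisfies the conditions of (3), then $\mathbf E\,\Gamma\ge\gamma/9$.*

**Proof** The toss, if there is one, gives "neither" with probability $\frac13$. After that, a step on another run leaves our $k$ runs within one tip. This tip contains an end of the old ghost, so it is not sealed. By Lemma 5 its ghost cuts are unchanged. A detour at the other tip requires that there be no link, so it decides none of their edges and has the same effect. In each instance the $k$ runs are equally likely to be chosen.

For the last claim, take the run of the pending edge and its at most two neighbours. □

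### Two configurations that give a saving

**Lemma 10** *Let $A,B$ be attached quiet sets whose rung contains a pending edge $e$, at a stage after the start. Then $\mathbf E\,\Gamma\ge\gamma/300$ if either*

(i) *the other rung edge is fixed, or*

(ii) *a quiet set $C$ is attached to $A\cup B$ by one edge to $A$ and one edge to $B$.*

**Proof** In case (i), put $S=A\cup B$, and let $D$ consist of the edges of $\delta(S)$ that are paired with $e$ by a split of $A$ or of $B$. In case (ii), put $S=A\cup B\cup C$ and $D=\delta(S)\cap\delta(A\cup B)$. In both cases $|D|\le2$. Follow $S$ until it is dissolved or entered.

We first bound the probability of entry through $D$. Before a free edge is decided, at most one toss can start a detour that decides it. Indeed, after that toss it lies in a ghost cut, and at any later sealed tip it would be a link. Forcing these tosses to give "neither" for the edges of $D$ costs a factor of at most 9 in probability. In the process so modified, each edge of $D$ has at most one chance to be deleted. So with probability at least $(1-2\cdot0.355)/9=0.29/9$, the set $S$ is not entered through $D$.

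*Suppose $S$ is dissolved.* If $e$ is decided in a cascade, then $\Gamma\ge\gamma$. Otherwise $e$ lies in a ghost cut $\delta(X)$. Neither $A$ nor $B$ crosses $X$, by Lemma 4(a), so $X$ separates $A$ from $B$.

In case (i), every ghost cut containing $e$ thus contains the whole rung. Hence $e$ is unshared, and (3) applies. In case (ii), the corners of $X$ and $A\cup B$ give a split of $V\setminus(A\cup B)$ that pairs the two edges at $A$. The split $\{C,V\setminus S\}$ gives another pairing, contradicting Lemma 4(c).

*Suppose $S$ is entered through $h\notin D$.* In case (i), say $h\in\delta(A)$. Then $\delta(A)$ is a ghost cut containing the rung. A ghost cut defined by a proper subset of $A$ cannot contain $e$, since $h\notin D$. One defined by a proper superset and containing $e$ would contain the whole rung, as above, and so have three edges in common with $\delta(A)$. Thus $e$ is unshared, and Lemma 9 gives $\gamma/9$.

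In case (ii) we have $h\in\delta(C)$. Then $A\cup B$ is an interval, and is dissolved when its run is chosen. The argument above again shows that $e$ lies in no ghost cut, so $e$ is decided in a cascade.

Altogether, $\mathbf E\,\Gamma\ge0.29\gamma/81\ge\gamma/300$. □

**Lemma 11** *If a sealed tip $Y$ has a split whose rung consists of two pending edges, then $\mathbf E\,\Gamma\ge\gamma/3$.*

**Proof** With probability at least $\frac13$ there is no detour. If $Y$ is then opened by a cascade, that cascade decides both edges. Otherwise, one side of the split defines a ghost cut of $Y^*$. This cut contains the rung and a fixed edge shared with $\delta(Y)$. At most one rung edge is therefore shared when its run is chosen, and (3) applies to the other. □

### Cuts with one fixed edge

Call $T$ *ready* if it is quiet, is neither an interval nor a sealed tip, and $\delta(T)$ consists of three pending edges and one fixed edge $z$.

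**Lemma 12** *If $T$ is ready, then $\mathbf E\,\Gamma\ge\gamma/1100$. If in addition the stage is an instance and a pending edge lies in a ghost cut, then $\mathbf E\,\Gamma\ge\gamma/300$.*

**Proof** We use backward induction on the stages. We may assume that Lemma 10 does not apply. In particular, no quiet set is attached to $T$ by a rung containing $z$.

We define a quiet set $U\supseteq T$ and a pending edge $e$. If no quiet set is attached to $T$, put $U=T$. Let $e$ be the edge paired with $z$ by the splits of $T$, or any pending edge if $T$ is prime.

Otherwise, Lemma 4(c) applied to $V\setminus T$ shows that all quiet sets attached to $T$ use the same rung. They are nested by Lemma 4(a). Let $U$ be the union of $T$ and the largest of them, and let $e$ be the pending edge outside that rung.

In both cases:

- $z,e\in\delta(U)$, and every split of $U$ pairs $z$ with $e$;
- every quiet set attached to $T$ lies in $U$, and no quiet set is attached to $U$.

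To see the last assertion when $U\ne T$, note that such a set would have two, one or no edges to $T$. These possibilities are excluded by Lemma 10(i), Lemma 10(ii) and maximality, respectively.

*Claim A. If $U$ is entered and $e$ is not the link of the new instance, then $\mathbf E\,\Gamma\ge\gamma/9$.* (An instance $Y^*$ has no link.)

Suppose the entry is through $h\ne e$. Then $e$ and $z$ lie in the ghost cut $\delta(U)$. Consider another ghost cut $\delta(X)$ containing $e$, with $X$ inside a tip, or inside $Y$ in the case of $Y^*$. If $X\subsetneq U$, a split of $U$ pairs $h$ with $e$. If $X\supsetneq U$, then $X\setminus U$ was a quiet set attached to $U$. If $X$ lies in the other tip, then $e$ is the link. All three are excluded, so $e$ is unshared.

Suppose the entry is through $e$. Then $\delta(T)$ is a ghost cut containing $z$ and two pending edges. If $T\ne U$, it shares $z$ with $\delta(U)$. If $T=U$, it can share only $z$ with a ghost cut defined by a subset of $T$. Either way, at most one of the pending edges is shared.

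In both cases Lemma 9 proves the claim.

*Claim B. Suppose $U$ becomes a sealed tip. If $U\ne T$, or if $U=T$ is sealed by $z$ and there is no link, then $\mathbf E\,\Gamma\ge\gamma/3$.*

The first case is Lemma 11. In the second, a detour at $T$ is made with probability $\frac13$. Its two independent solutions omit $m'$ and $b$, respectively, with probability at least $\sigma$ each. So $\mathbf E R\ge\sigma^2/3>\gamma/3$.

*Claim C. If no pending edge is decided, and $U$ is not entered and does not become a sealed tip, then $T$ is ready at the next stage.*

We need only show that $T$ has not become an interval. An interval between ghost cuts from different tips contains at least two parts, whereas $T$ lies in one part. Otherwise $T=X'\setminus X$, where $X\subsetneq X'$ were already tight and contain the same end of the ghost. If this end is old, then $T$ was already an interval. If it is new, then $X$ was quiet and attached to $T$. In that case $X\subset U$, and $U$ has been entered. This proves the claim.

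There are three possible positions for $T$.

**Case 1: $T$ is a proper subset of a sealed tip $Y$.** If $U=Y$, use Lemma 11. Otherwise $|\delta(U)\cap\delta(Y)|\le1$, since $Y\setminus U$ is not attached to $U$. If there is a common free edge, it is deleted with probability at least $\sigma$, and Claim A gives $\sigma\gamma/9$. If there is none, Claim C applies.

**Case 2: $T$ lies in an open gap.** Then $U$ lies in the same gap.

Suppose a pending edge $f$ lies in a ghost cut, and take $f=e$ if possible. It lies in one of the two cuts bounding the gap. By Lemma 9, with probability at least $\frac16$ the run of this cut is chosen before the run of the other, with the gap unchanged. Then $U$ is entered through $f$ with probability at least $\sigma$. A link must lie in the other bounding cut, so by the choice of $f$ it is not $e$. Claim A gives $\sigma\gamma/54>\gamma/300$.

Suppose no pending edge lies in a ghost cut. The next step then decides no pending edge. Nor can a pending edge become the link, since the boundary of the tip containing the old end of the ghost was already a ghost cut. In particular, if $T$ becomes a sealed tip, it is sealed by $z$ and there is no link. So one of Claims A, B and C applies to every outcome.

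**Case 3: $T$ is a proper subset of a closed gap $B$, or of a set $B$ whose cascade is about to begin.** Other steps decide no edge incident with $U$, and Claim C applies to them. They leave any pending edge of a ghost cut in that cut. So consider the step containing the cascade on $B$.

If $U$ is dissolved, then so is $T$. At least two edges of $\delta(T)$ lie inside $B$, and one of them is pending. It is decided in the cascade, so $\Gamma\ge\gamma$.

Otherwise $U$ lies properly inside a leaf $L$. Suppose $\delta(U)\cap\delta(L)$ contains a free edge $h$. It is deleted with probability at least $\sigma$. At most one of the six pairs of $L$ makes $e$ the link, and that pair has probability at most $0.205$. Claim A gives $(\sigma-0.205)\gamma/9>\gamma/300$.

A pending edge in a ghost cut belongs to $\delta(B)$, so it leads to one of the two situations just treated. This proves the second assertion of the lemma.

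In the remaining situation, no pending edge is decided and $U$ is not entered. Claim B or C applies to every outcome, unless $U=T$ can become a sealed tip with a link. If it can, then $z\in\delta(L)$, and a pending edge $f$ joins $T$ to a part that meets an edge $h'\in\delta(L)$. With probability at least $2\cdot0.145$, the pair of $L$ contains $z$ but not $h'$. Then $T$ is ready at the next stage, and $f$ lies in a ghost cut. The second assertion gives $0.29\gamma/300\ge\gamma/1100$. □

### The main estimate

**Proof of Theorem 3** If an edge of $\delta(T)$ is incident with $r$, it has $q_e=\frac12$ and we are done. Otherwise, follow $T$ while it has four pending edges. It remains quiet, and eventually one of the following four situations occurs. We stop at the first.

1. *$T$ is an interval.* It stays an interval until its run is chosen. If $s$ is the edge shared by its two ghost cuts, then
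$$\Gamma\ge2(1-p(s))-4\sigma\ge2-6\sigma=6\varepsilon.$$

2. *$T$ lies in an open gap, and a pending edge lies in a ghost cut.* By Lemma 9, with probability at least $\frac16\cdot0.66=0.11$, this edge is the first of the four to be decided and is not selected. It then belongs to the pair of the leaf containing $T$. The part containing $T$ is therefore not a tip. So $T$ lies properly inside the gap between the tips, and is ready.

3. *$T$ is a proper subset of a set being cascaded, in a step that decides a pending edge.* If $T$ is dissolved, the cascade decides a pending rung edge, and $\Gamma\ge\gamma$. Otherwise exactly one pending edge is decided. It belongs to the pair of the leaf containing $T$ with probability at least $0.495$, and then $T$ is ready as in situation 2.

4. *$T$ is a proper subset of a sealed tip $Y$, and a pending edge lies in $\delta(Y)$.* Suppose first that $T$ can be reached from $Y$ by repeatedly taking a side of a split. The last split $\{A,B\}$ has two pending rung edges. Move back up the sequence. If the next set is attached by one edge to $A$ and one to $B$, apply Lemma 10(ii). Otherwise both its edges go to the same side, and adding it to that side gives a larger split with the same rung. If we reach $Y$, apply Lemma 11.

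   Suppose instead that $T$ cannot be reached in this way. By Lemma 4(b), exactly one pending edge $f$ lies in $\delta(Y)$. With probability at least $\frac13\cdot0.66$, there is no detour and $f$ is kept. Then $T$ is ready at the next stage. Indeed, suppose it were an interval $X'\setminus X$ in $Y^*$, with $X'\subseteq Y$. Both $f$ and the ghost would lie in $\delta(X')\cap\delta(Y)$. Hence $X'$ would be $Y$ or a side of a split of $Y$, and $T$ could be reached after all.

By Lemma 12, situations 2, 3 and 4 each give
$$\mathbf E\,\Gamma\ge0.11\cdot\frac{\gamma}{1100}=\frac1{6\cdot10^6}>6\varepsilon.$$
So $\mathbf E\,\Gamma\ge6\varepsilon$ in every case, and (4) completes the proof. □

The integrality gap over costs optimized at half-integer points of $SEP$ therefore lies between $\frac65$ and $\frac43-10^{-8}$. We have not tried to optimize the constant.

The proof uses the optimality of $x$ through the dual solution. It does not show that $(\frac43-\varepsilon)x$ dominates a convex combination of 2-edge connected multi-subgraphs for every half-integer point $x$, which Carr and Ravi proved for $\frac43x$. That statement remains open, as does Conjecture 1 even in the half-integer case.

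## References

[1] A. Alexander, S. Boyd, P. Elliott-Magwood, *On the integrality gap of the 2-edge connected subgraph problem*, Technical Report TR-2006-04, University of Ottawa, 2006.

[2] S. Boyd, J. Cheriyan, R. Cummings, L. Grout, S. Ibrahimpur, Z. Szigeti, L. Wang, *A 4/3-approximation algorithm for the minimum 2-edge connected multisubgraph problem in the half-integral case*, APPROX 2020, arXiv:2008.03327.

[3] S. Boyd, P. Legault, *Toward a 6/5 bound for the minimum cost 2-edge connected spanning subgraph*, SIAM J. Discrete Math. 31 (2017), 632-644.

[4] R. Carr, R. Ravi, *A new bound for the 2-edge connected subgraph problem*, IPCO 1998, 112-125.

[5] M. X. Goemans, D. J. Bertsimas, *Survivable networks, linear programming relaxations and the parsimonious property*, Math. Programming 60 (1993), 145-166.

[6] L. Gurvits, N. Klein, J. Leake, *From trees to polynomials and back again: new capacity bounds with applications to TSP*, ICALP 2024.

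[7] A. Haddadan, A. Newman, *Efficient constructions of convex combinations for 2-edge-connected subgraphs on fundamental classes*, arXiv:1811.09906.

[8] B. Jin, N. Klein, D. P. Williamson, *A 4/3-approximation algorithm for half-integral cycle cut instances of the TSP*, arXiv:2211.04639.

[9] A. Karlin, N. Klein, S. Oveis Gharan, *An improved approximation algorithm for TSP in the half integral case*, arXiv:1908.00227.

[10] A. Karlin, N. Klein, S. Oveis Gharan, *A (slightly) improved bound on the integrality gap of the subtour LP for TSP*, arXiv:2105.10043.

[11] N. Klein, M. Taziki, *Dual charging for half-integral TSP*, arXiv:2507.17999.

[12] L. A. Wolsey, *Heuristic analysis, linear programming and branch and bound*, Math. Programming Study 13 (1980), 121-134.
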